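# The Exact Price of Dual Variable Elimination for Linear Federated Least-Squares Algorithms over Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) based on the alternating direction method of multipliers (ADMM) can be rewritten so that only model estimates are transmitted. This elimination of the dual variable has been proposed as protection against link noise. We determine how accurate the approach can be made. We consider weighted least-squares (WLS) regression with inverse-covariance weights and independent additive link noise. We allow all linear algorithms, with unrestricted memory and transmit power, and with gains that may depend on the data matrices. Let $\mathcal E_n$ be the average mean-square error (MSE) of the $M$ vectors transmitted in round $n$, regarded as estimates of the WLS solution. On every connected network with independent and identically distributed (IID) scheduling of its links, the smallest attainable value of $\limsup\sqrt n\,\mathcal E_n$ is exactly $\Lambda\sqrt{2/M}$. Here $\Lambda$ is a noise-weighted nuclear norm of the optimal dual variables. By comparison, an MSE of order $1/n$ is attainable in FL when messages need not be estimates. A single-loop FL algorithm attains the constant when no uplink is noisier than its downlink and no client is indispensable. We also show that the MSE of the RERCE-Fed algorithm, previously reported to reach a steady state, grows at least linearly under downlink noise.

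## I. Introduction

Federated learning (FL) fits a common model to data that remain on separate devices [1]. When the devices communicate over analog wireless links, every exchanged vector arrives with noise. The accuracy of the learned model then depends both on how the nodes process what they receive and on what they choose to send.

Estimators based on the alternating direction method of multipliers (ADMM) [2] can tolerate additive link noise [3]. In federated ADMM, each client uploads a combination of its model and its dual variable. Lari, Arablouei, Gogineni, and Werner [4] eliminate the dual variable, so that only model estimates cross the links. With random client scheduling, this gives their RERCE-Fed algorithm for weighted least-squares (WLS) regression, for which they report a finite steady-state mean-square error (MSE). It is natural to ask how much better one could do with other gains, longer memory, or another schedule, while still exchanging only models.

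Earlier work treats particular recursions. Constant-gain consensus drifts under noise [5], and decreasing gains trade convergence speed for variance [6]. For strongly convex costs, decentralized gradient descent attains an MSE of $O(n^{-1/2+\varepsilon})$ at a prescribed horizon [7]. The DIMIX algorithm attains $O(n^{-1/2})$ at all large $n$ [8], and the recent study [9] reports the same exponent for noisy decentralized gradient descent. Noise-robust gradient tracking takes a different route and transmits an auxiliary variable [10], [11]. We know of no published result showing that the exponent $1/2$ is necessary for all linear model-exchanging algorithms, or identifying the best constant.

The closest converse is the Elias–Butman bound for linear coding with noisy feedback [12], [13], whose asymptotic tightness is established in [14]. It concerns a single source and prescribed transmit powers. In our problem the data are distributed and there is no power budget. The obstruction is that messages that are close to the solution reveal little about how the local datasets differ, although the solution cannot be refined without this information.

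In this paper, we quantify this obstruction exactly. For WLS with inverse-covariance weights and independent additive link noise, our contributions are as follows.

- We prove a finite-time lower bound for every linear algorithm, connected network, and schedule independent of the data and noise. The proof extracts a Lagrange multiplier from the algorithm's sensitivity to noise.
- Under IID scheduling, we determine the optimal asymptotic MSE of the transmitted models, including its constant. In FL with $C$ clients per round, it is $\Lambda/\sqrt{Cn}$, and $\Lambda$ involves only the less noisy of each client's two links. It also follows that no linear model-exchanging algorithm improves the exponent in [8].
- We give a single-loop FL algorithm that attains the constant when no uplink is noisier than its downlink and the model remains identifiable without any one client.
- We show that downlink noise makes the MSE of RERCE-Fed grow at least linearly, which corrects the steady-state claim in [4].

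Section II sets up the problem, and Section III presents the FL algorithm. Section IV contains the main results. Section V evaluates the constant on examples, and Section VI concludes.

## II. Dual-Free Learning over Noisy Links

We consider a connected graph with at least two nodes, in which each edge consists of two directed links. Of the nodes, $K$ hold data. The federated network is the star with $K$ clients and a server that holds no data.

### A. Weighted Least-Squares Regression

Node $v$ observes $y_v=X_v\omega+\nu_v$, where $\omega\in\mathbb R^L$ is an arbitrary fixed vector. It has a weight matrix $W_v\succ0$. Define
$$H_v=X_v^\top W_vX_v,\qquad H=\sum_vH_v,\qquad T_v=H^{-1}X_v^\top W_v,\qquad G_v=H^{-1}H_v .$$
All terms belonging to a node without data are zero.

**A1:** The matrix $H$ is invertible. The $\nu_v$ are independent and have mean zero and covariance $W_v^{-1}$.

These are the weights used in the experiments of [4]. The WLS solution is $w^\star=\sum_vT_vy_v$. We also define
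$$\tilde y_v=y_v-X_vw^\star,\qquad g_v(x)=T_vy_v-G_vx,\qquad r_v=g_v(w^\star)=T_v\tilde y_v .$$
Then $\sum_vG_v=I$ and $\sum_vr_v=0$. Since $w^\star-\omega=\sum_vT_v\nu_v$ has covariance $H^{-1}$, and $\mathbb E[\nu_v(w^\star-\omega)^\top]=X_vH^{-1}$, we have
$$\mathbb E[\tilde y_vw^{\star\top}]=0,\qquad \mathbb E[\tilde y_v\tilde y_v^\top]=W_v^{-1}-X_vH^{-1}X_v^\top\preceq W_v^{-1}.\tag{1}$$
We write $y$ and $\tilde y$ for the stacked vectors.

### B. Link Noise and Scheduling

Transmission $i$ sends a vector $m_i\in\mathbb R^L$ over one link, and the receiver obtains $m_i+\xi_i$. The nodes may share a random seed.

**A2:** The $\xi_i$ are independent and have mean zero. On link $\ell$, their covariance is $\sigma_\ell^2I$ with $\sigma_\ell>0$.

**A3:** Each round contains $M$ transmissions. The schedule, seed, data, and link noise are mutually independent.

Our lower bounds need only A1–A3. Our algorithms also use the following assumption.

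**A4:** The sets of active links are IID across rounds. Link $\ell$ is active with probability $p_\ell>0$ and is then used once.

In FL, round $n$ involves a uniformly random set $\mathcal S_n$ of $C$ clients, with membership indicators $a_{k,n}$. Thus A4 holds with $M=2C$ and $p_\ell=\bar a:=C/K$. We denote the uplink and downlink noises by $\eta_{k,n}$ and $\zeta_{k,n}$, and their variances by $\sigma_{\eta_k}^2$ and $\sigma_{\zeta_k}^2$.

### C. Algorithms That Exchange Only Models

With $N_k=(2H_k+\rho I)^{-1}$ and $s_n=2w_n-w_{n-1}$, RERCE-Fed [4, Algorithm 1] is
$$w_{k,n+1}=w_{k,n}+a_{k,n}\rho N_k(s_n+\zeta_{k,n}-w_{k,n}),\qquad w_{n+1}=\frac1C\sum_{k\in\mathcal S_n}(w_{k,n+1}+\eta_{k,n}).\tag{2}$$
We retain two of its features. It is linear, and its messages $s_n$ and $w_{k,n+1}$ are intended as estimates of $w^\star$.

We call an algorithm *linear* if every vector computed at a node is a linear function of that node's responses $y_v$ and the vectors it has received. The coefficients may depend on time, all the $X_v$ and $W_v$, the noise levels, the schedule, and the seed. We express the elimination of the dual variable by scoring every message as a model:
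$$\mathcal E_n=\frac1M\,\mathbb E\sum_{i\text{ in round }n}\|m_i-w^\star\|^2 .\tag{3}$$
We require each $\mathcal E_n$ to be finite. Nothing restricts what a node stores. Both algorithms of [4] are linear, as is DIMIX applied to least-squares costs.

### D. The Size of the Dual Variable

Let $\mathcal Z$ be the space of random vectors in $\mathbb R^L$ that are linear functions of $\tilde y$. Put
$$|z|_2=(\mathbb E\|z\|^2)^{1/2},\qquad |z|_*=\operatorname{tr}\big[(\mathbb E[zz^\top])^{1/2}\big].$$
If $z\in\mathcal Z$ is written as a matrix times the whitened observation noise, these are the Frobenius and nuclear norms of that matrix. Hence they are norms on $\mathcal Z$, and
$$|Pz|_*\le\|P\|_F\,|z|_2\quad\text{for every }P\in\mathbb R^{L\times L}.\tag{4}$$

Orient each edge $e$ along its less noisy link, and let $\sigma_e$ and $p_e$ refer to that link. For a flow $z=(z_e)$, let $(\operatorname{div}z)_v$ be the outflow minus the inflow at $v$. We define
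$$\Lambda=\min\Big\{\sum_e\sigma_e|z_e|_*\;:\;z_e\in\mathcal Z,\ \ (\operatorname{div}z)_v=r_v\ \text{ for all }v\Big\}.\tag{5}$$
The gradient of $\|y_v-X_vw\|_{W_v}^2$ at $w^\star$ is $-2Hr_v$. The constraint in (5) therefore says that the vectors $2Hz_e$ are optimal Lagrange multipliers for the consensus constraints on the edges. In particular, $\Lambda>0$ unless every $r_v$ vanishes.

On the star the feasible flow is unique, and (1) gives
$$\Lambda=\sum_{k=1}^K\min\{\sigma_{\eta_k},\sigma_{\zeta_k}\}\operatorname{tr}\Sigma_k^{1/2},\qquad \Sigma_k=\mathbb E[r_kr_k^\top]=H^{-1}(H_k-H_kH^{-1}H_k)H^{-1}.\tag{6}$$

## III. Dual-Free FL with Vanishing Sign Modulation

In the proposed algorithm, each client keeps a smoothed copy $x_{k,n}$ of the global model. It uploads this copy plus a small multiple of its local residual, multiplied by a shared random sign. The server multiplies by the same sign. This recovers the residual and turns the copying error caused by downlink noise into a zero-mean term. Correlating with random signs is familiar from stochastic approximation [15].

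With $^+$ denoting the pseudoinverse, let
$$A_k=\sqrt{\sigma_{\eta_k}/\bar a}\;(\Sigma_k^+)^{1/4},\qquad \alpha_n=(C/n)^{1/4}.$$

> **Algorithm 1**
>
> **Initialization:** Set $s_1=0$ and $x_{k,1}=0$. The seed provides independent uniform signs $\epsilon_n\in\{\pm1\}$.
>
> **For** $n=1,2,\dots$, the server sends $s_n$ to the clients in $\mathcal S_n$.
>
> **Client update:** Each $k\in\mathcal S_n$ uploads
> $$w_{k,n}=x_{k,n}+\epsilon_n\alpha_nA_kg_k(x_{k,n})$$
> and sets $x_{k,n+1}=x_{k,n}+n^{-3/4}(s_n+\zeta_{k,n}-x_{k,n})$. The other clients keep their state.
>
> **Server update:** Set $s_{n+1}=s_n+h_n/(2n)$, where
> $$h_n=\frac{\epsilon_n}{\bar a\alpha_n}\sum_{k\in\mathcal S_n}A_k^+(w_{k,n}+\eta_{k,n}-s_n).$$

As in (2), a selected client receives one vector, sends one vector, and performs one matrix–vector product. Unlike in (2), the gains require $H$ and the $H_k$ to be available at setup.

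## IV. Performance Analysis

We first show that every linear algorithm defines a flow on the network. Comparing this flow with (5) gives the lower bound, which we then match.

### A. A Conservation Law

Fix the schedule and the seed. Let $x\in\mathbb R^L$ be computed at node $o$ after finitely many transmissions. By linearity,
$$x=\sum_vD_vy_v+\sum_iP_i\xi_i\tag{7}$$
for some matrices $D_v$ and $P_i$. Let $\mu(y)=\sum_vD_vy_v$ and $\mu_i(y)$ be the values of $x$ and $m_i$ in the noise-free run on responses $y$. The next identity is in the spirit of Tellegen's theorem for signal-flow networks [16].

**Lemma 1:** For every node $v$ and every value of $y$,
$$\sum_{i\text{ out of }v}P_i\mu_i(y)-\sum_{i\text{ into }v}P_i\mu_i(y)=D_vy_v-\mathbf 1_{\{v=o\}}\,\mu(y).$$

*Proof:* Keep $y_v$ and set all other responses to zero. Choose $\xi_i=\mu_i(y)$ on transmissions into $v$, $\xi_i=-\mu_i(y)$ on transmissions out of $v$, and $\xi_i=0$ elsewhere. By induction on $i$, node $v$ receives and sends exactly what it does in the noise-free run on $y$, while every other node receives and sends only zeros. Hence $x=\mathbf 1_{\{v=o\}}\mu(y)$ in this run. Substituting into (7) proves the identity. ∎

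### B. Finite-Time Lower Bound

Let $\sigma_i$ be the noise level of transmission $i$, and define
$$\beta^2=\mathbb E\|\mu(y)-w^\star\|^2,\qquad V=\mathbb E\sum_i\sigma_i^2\|P_i\|_F^2,\qquad B=\mathbb E\sum_i\|\mu_i(y)-w^\star\|^2 .$$
The expectations include the schedule and seed. The MSE of $x$ is $\beta^2+V$, and $B$ is the total *noise-free* squared error of the preceding messages. Let $\kappa$ be $\sqrt{KL}$ times the diameter of the graph with edge lengths $\sigma_e$.

**Theorem 1:** Under A1–A3, every vector $x$ computed by a linear algorithm, with $V$ and $B$ finite, satisfies
$$\sqrt{VB}+\kappa\beta\ge\Lambda,\qquad\text{and hence}\qquad \mathbb E\|x-w^\star\|^2\ge\frac{\Lambda^2}{\kappa^2+B}.\tag{8}$$

*Proof:* First condition on the schedule and seed. Define the flow
$$f_e=\sum_{i\text{ along }e}P_i\mu_i(\tilde y)-\sum_{i\text{ against }e}P_i\mu_i(\tilde y).$$
The vector $\mu_i(y)-w^\star$ equals $\mu_i(\tilde y)$ plus a linear function of $w^\star$. These two terms are orthogonal by (1), so $|\mu_i(\tilde y)|_2\le|\mu_i(y)-w^\star|_2$. Every transmission $i$ on edge $e$ has $\sigma_i\ge\sigma_e$. Thus (4) and the Cauchy–Schwarz inequality give
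$$\sum_e\sigma_e|f_e|_*\le\sum_i\sigma_i\|P_i\|_F\,|\mu_i(\tilde y)|_2\le\sqrt{VB}.$$

Put $\delta_v=(T_v-D_v)\tilde y_v$. Lemma 1, applied to $\tilde y$, shows that $(\operatorname{div}f)_v=r_v-\delta_v$ for $v\ne o$. For each such $v$, add a flow of value $\delta_v$ along a shortest path from $v$ to $o$. The resulting flow has divergence $r_v$ at every $v\neq o$. The same holds at $o$, because the divergences and the $r_v$ both sum to zero. This flow is therefore feasible in (5).

By (1) and the independence of the $\nu_v$,
$$\sum_v|\delta_v|_2^2\le\sum_v|(T_v-D_v)\nu_v|_2^2=\operatorname{tr}\operatorname{Cov}\big(w^\star-\mu(y)\big)\le\beta^2 .$$
At most $K$ of the $\delta_v$ are nonzero, so (4) gives $\sum_v|\delta_v|_*\le\sqrt{KL}\,\beta$. The added paths cost at most $\kappa\beta$, and hence $\Lambda\le\sqrt{VB}+\kappa\beta$.

By Cauchy–Schwarz, this inequality survives averaging over the schedule and seed. Finally, $(\sqrt{VB}+\kappa\beta)^2\le(V+\beta^2)(B+\kappa^2)$. ∎

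*Remark 1:* Suppose that $\Lambda>0$ and the noise-free messages converge geometrically to $w^\star$ in mean square. Then $B$ is bounded, and (8) gives an error floor that no linear post-processing can remove. The proof is unchanged if each message is compared with its own fixed linear function of $w^\star$. The floor therefore persists if the nodes also send model increments or gradient trackers that converge geometrically to zero in the noise-free run.

### C. Optimal Mean-Square Error

**Theorem 2:** Under A1–A3, every linear algorithm satisfies
$$\frac1n\sum_{m=1}^n\mathcal E_m\ge\frac{\Lambda^2}{\kappa^2+\Lambda\sqrt{Mn}}\quad\text{for all }n,\tag{9}$$
and
$$\limsup_{n\to\infty}\sqrt n\,\mathcal E_n\ge\Lambda\sqrt{2/M}.\tag{10}$$
If A4 also holds, there is a linear algorithm that attains equality in (10) for every $\omega$.

*Proof:* The lower bounds are trivial if $\Lambda=0$, so let $\Lambda>0$. Write $\mathcal E_n=\beta_n^2+V_n$ for the noise-free and noise-induced parts of (3), and put $B_n=M\sum_{m\le n}\beta_m^2$. Applying Theorem 1 to a uniformly chosen message of round $n$ gives
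$$\sqrt{V_nB_n}+\kappa\beta_n\ge\Lambda,\qquad \mathcal E_n\ge\frac{\Lambda^2}{\kappa^2+B_n}.\tag{11}$$

Let $\bar{\mathcal E}$ be the left side of (9). Since $B_m\le Mn\bar{\mathcal E}$ for $m\le n$, we obtain $\bar{\mathcal E}\ge\Lambda^2/(\kappa^2+Mn\bar{\mathcal E})$. This implies (9) if $\bar{\mathcal E}\le\Lambda/\sqrt{Mn}$. Otherwise (9) is immediate.

Suppose next that $\mathcal E_n\le c/\sqrt n$ for all large $n$, where $c<\Lambda\sqrt{2/M}$. Choose $\lambda<\Lambda$ with $c<\lambda\sqrt{2/M}$. Since $\beta_n\to0$, (11) gives $V_nB_n\ge\lambda^2$ for large $n$. With $q_n=B_n/\sqrt{n+1}$, we then have
$$\begin{aligned}
q_n-q_{n-1}&=\frac{M(\mathcal E_n-V_n)}{\sqrt n}-B_n\Big(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\Big)\\
&\le\frac{Mc}{n}-\frac{M\lambda^2}{\sqrt n\,B_n}-\frac{B_n}{2(n+1)^{3/2}}\\
&\le\frac{Mc}{n}-\frac{\lambda\sqrt{2M}}{n+1}.
\end{aligned}$$
The last step is the arithmetic–geometric mean inequality. Since $Mc<\lambda\sqrt{2M}$, summation gives $q_n\to-\infty$, contradicting $q_n\ge0$. This proves (10).

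The matching algorithm is constructed in Appendix B. ∎

The step from (11) to (9) resembles the balance between information and regret in dynamic pricing [17]. For federated networks, the general construction can often be replaced by Algorithm 1.

**Theorem 3:** Consider the federated network under A1–A3 with uniform random scheduling. Assume that $H-H_k\succ0$ for every $k$, and let $\Lambda_\eta=\sum_k\sigma_{\eta_k}\operatorname{tr}\Sigma_k^{1/2}$. For any downlink noise levels, Algorithm 1 satisfies
$$\limsup_{n\to\infty}\sqrt n\,\mathcal E_n\le\Lambda_\eta/\sqrt C .$$
In particular, it attains equality in (10) if $\sigma_{\eta_k}\le\sigma_{\zeta_k}$ for all $k$.

*Proof:* See Appendix A.

*Remark 2:* The slow rate comes from requiring the messages to be estimates. Without that requirement, client $k$ can repeatedly upload $T_ky_k=G_kw^\star+r_k$, a combination of the optimal primal and dual variables. The server adds the per-client averages, and each client averages the server's messages from the last $n/2$ rounds. Every node then has MSE $O(1/n)$.

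*Remark 3:* Bounds (9) and (10) concern accuracy maintained over time. They do not exclude a smaller error in a single prescribed round. By (8), such an error must be paid for by inaccurate earlier messages.

### D. Long-Run Error of RERCE-Fed

Recursion (2) is far from the limit in Theorem 2.

**Proposition 1:** Let $H\succ0$, and assume A2, A3, and uniform random scheduling. For any responses, any $\rho>0$, any $1\le C\le K$, and any initialization independent of the downlink noise, (2) satisfies
$$\liminf_{n\to\infty}\frac{\mathbb E\|w_n-w^\star\|^2}{n}\ge\operatorname{tr}Q^{-1}>0,\qquad Q=\frac{4(2-\bar a)}{\bar a\rho^2}\sum_{k=1}^K\frac{H_k^2}{\sigma_{\zeta_k}^2}.$$
The same bound holds for every local model $w_{k,n}$.

*Proof:* See Appendix C.

*Remark 4:* This contradicts the finite steady-state MSE reported in [4]. Appendix C of that paper relies on an identity $\mathcal B\bar N=0$. The identity cannot hold, because $\bar N$ is invertible and the block rows of $\mathcal B$ sum to $I$. The slope in our bound is small when the $H_k$ are large relative to $\rho$, which may explain why simulations appear to level off.

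## V. Closed-Form Examples

Suppose that all $K$ data-holding nodes have $H_v=H_\circ\succ0$, where $K\ge2$, and that all links have noise level $\sigma$. Put $t_\circ=\operatorname{tr}H_\circ^{-1/2}$.

### A. Federated Network

Here $\Sigma_k=(K-1)K^{-3}H_\circ^{-1}$. By (6) and Theorem 2, the optimal asymptotic MSE is
$$\sigma\,t_\circ\sqrt{\frac{1-1/K}{Cn}},$$
and Algorithm 1 attains it. The error is proportional to $\sigma$, rather than $\sigma^2$. Since (10) does not require A4, no other schedule allowed by A3 improves on uniform random selection of $C$ clients.

### B. Networks without a Server

Let the graph be edge-transitive, with $K$ nodes, $E$ edges, and Laplacian $\mathcal L$. We can write $r_v=K^{-1}H_\circ^{-1/2}(\chi_v-\bar\chi)$, where the $\chi_v$ are independent with mean zero and identity covariance, and $\bar\chi$ is their average. Define $\pi_v=\sum_u\mathcal L^+_{vu}\chi_u$. By symmetry, $\pi_u-\pi_v$ has covariance $c^2I$ on every edge $(u,v)$, where $c^2=\operatorname{tr}\mathcal L^+/E$.

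The flow $z_{(u,v)}=K^{-1}H_\circ^{-1/2}(\pi_u-\pi_v)$ is feasible and costs $\sigma cEt_\circ/K$. It is optimal, because duality between the operator and nuclear norms gives, for every feasible flow,
$$c\sum_e|z_e|_*\ge\sum_{e=(u,v)}\mathbb E[(\pi_u-\pi_v)^\top z_e]=\sum_v\mathbb E[\pi_v^\top r_v]=\frac{c^2Et_\circ}{K}.$$
When all links are active, $M=2E$ and the optimal asymptotic MSE is
$$\frac{\sigma t_\circ}{K}\sqrt{\frac{\operatorname{tr}\mathcal L^+}{n}} .$$
The complete graph has $\operatorname{tr}\mathcal L^+=1-1/K$, so its constant is of order $1/K$. The ring has $\operatorname{tr}\mathcal L^+=(K^2-1)/12$, so its constant does not decrease with $K$.

These examples have smooth, strongly convex local costs, as assumed in [8]. Moreover, A1 allows the $\nu_v$ to take finitely many values, in which case (10) holds for at least one fixed dataset. Hence no linear model-exchanging algorithm improves the $O(n^{-1/2})$ guarantee of DIMIX to $o(n^{-1/2})$.

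## VI. Conclusion and Future Work

We determined the best asymptotic accuracy of linear WLS algorithms whose messages must serve as model estimates. Under A1–A4, the optimal MSE is $\Lambda\sqrt{2/(Mn)}$, where $\Lambda$ measures the dual variable that has been removed from the messages. For federated networks satisfying the conditions of Theorem 3, a single-loop algorithm attains this limit, whereas the MSE of RERCE-Fed diverges.

Our lower bound does not cover nonlinear encoders, and our algorithms use the data matrices to set their gains. It would be useful to know whether the same constant is attainable when each client knows only its own data matrix.

## Appendix A: Proof of Theorem 3

We use Chung's lemma [18, Lemma 1] in the following form. If nonnegative numbers satisfy $c_{n+1}\le(1-A/n)c_n+bn^{-3/2}$ for all large $n$, with $A>1/2$ and $b>0$, then $\limsup\sqrt n\,c_n\le b/(A-1/2)$.

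Since $H_k-H_kH^{-1}H_k=H_kH^{-1}(H-H_k)$ and $H-H_k$ is invertible, the range of $\Sigma_k$ is $H^{-1}\operatorname{range}(H_k)$. This range contains $g_k(x)$ for every $x$, so $A_k^+A_kg_k(x)=g_k(x)$.

Define
$$\Delta_n=s_n-w^\star,\quad d_{k,n}=x_{k,n}-s_n,\quad \phi_n=\mathbb E\|\Delta_n\|^2,\quad \psi_n=\sum_k\mathbb E\|d_{k,n}\|^2 .$$
Then
$$h_n=\frac1{\bar a}\sum_ka_{k,n}g_k(x_{k,n})+\frac{\epsilon_n}{\bar a\alpha_n}\sum_ka_{k,n}A_k^+d_{k,n}+\frac{\epsilon_n}{\bar a\alpha_n}\sum_ka_{k,n}A_k^+\eta_{k,n}.$$
Condition on the data and all earlier rounds. The conditional mean of $h_n$ is $-\Delta_n-\sum_kG_kd_{k,n}$, and the three sums are conditionally uncorrelated. Their expected conditional variances are, respectively,
$$O(1+\phi_n+\psi_n),\qquad O(\sqrt n\,\psi_n),\qquad \frac1{\bar a\alpha_n^2}\sum_k\sigma_{\eta_k}^2\|A_k^+\|_F^2=\Lambda_\eta\sqrt{n/C}.$$
Since $\Delta_{n+1}=\Delta_n+h_n/(2n)$, it follows that, for a constant $c$,
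$$\phi_{n+1}\le\Big(1-\frac1n\Big)\phi_n+\frac{\Lambda_\eta}{4\sqrt C}\,n^{-3/2}+c\,\frac{\sqrt{\phi_n\psi_n}}{n}+c\,\frac{1+\phi_n+\sqrt n\,\psi_n}{n^2}.\tag{12}$$

The copying errors satisfy
$$d_{k,n+1}=(1-a_{k,n}n^{-3/4})d_{k,n}+a_{k,n}n^{-3/4}\zeta_{k,n}-h_n/(2n).$$
The conditional mean is $(1-\theta)d_{k,n}+b_n$, where $\theta=\bar an^{-3/4}$ and $\mathbb E\|b_n\|^2=O((\phi_n+\psi_n)/n^2)$. By convexity, its squared norm is at most $(1-\theta)\|d_{k,n}\|^2+\|b_n\|^2/\theta$. The expected conditional variance is $O(n^{-3/2}(1+\phi_n+\psi_n))$. After enlarging $c$, we obtain
$$\psi_{n+1}\le(1-\bar an^{-3/4})\psi_n+cn^{-5/4}(\phi_n+\psi_n)+cn^{-3/2}.\tag{13}$$

We now apply Chung's lemma three times.

1. Add (12) and (13), and use $c\sqrt{\phi_n\psi_n}\le\phi_n/8+2c^2\psi_n$. For large $n$, the sum $\phi_n+\psi_n$ satisfies the hypothesis with $A=3/4$. Hence it is $O(n^{-1/2})$.
2. Now (13) gives $\psi_{n+1}\le(1-\bar an^{-3/4})\psi_n+O(n^{-3/2})$. The lemma applies with fixed $b$ and arbitrarily large $A$, so $\psi_n=o(n^{-1/2})$.
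3. The last two terms of (12) are therefore $o(n^{-3/2})$. Taking $A=1$ gives $\limsup\sqrt n\,\phi_n\le\Lambda_\eta/(2\sqrt C)$.

The independent sign removes the cross term in the error of each upload. Therefore
$$\mathcal E_n=\frac{\phi_n}{2}+\frac1{2K}\sum_k\Big(\mathbb E\|\Delta_n+d_{k,n}\|^2+\alpha_n^2\,\mathbb E\|A_kg_k(x_{k,n})\|^2\Big).$$
Here $\mathbb E\|A_kg_k(x_{k,n})\|^2\to|A_kr_k|_2^2=\sigma_{\eta_k}\operatorname{tr}\Sigma_k^{1/2}/\bar a$. Thus $\mathcal E_n=\phi_n+\Lambda_\eta/(2\sqrt{Cn})+o(n^{-1/2})$, which proves the bound. The last assertion follows from (6) and $M=2C$. ∎

## Appendix B: Attaining the Bound on Every Connected Network

The nodes first learn an optimal flow roughly. They then measure its value across each edge and circulate the small remaining imbalances at a higher gain. Amplifying a small residual is the principle behind the feedback schemes of [12], [19].

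Let $z_e=Z_ey$ be optimal in (5), and put
$$\Sigma_e=\mathbb E[z_ez_e^\top],\qquad A_e=\sqrt{\sigma_e/p_e}\;(\Sigma_e^+)^{1/4}.$$
Since $z_e$ has mean zero and $\operatorname{Cov}(y)\succ0$, the matrices $\Sigma_e$ and $Z_e$ have the same range. Hence
$$A_e^+A_eZ_e=Z_e,\qquad p_e|A_ez_e|_2^2=\frac{\sigma_e^2}{p_e}\|A_e^+\|_F^2=\sigma_e|z_e|_* .\tag{14}$$

Time is divided into epochs $j=1,2,\dots$. During an epoch, node $v$ holds a fixed model $x_v$, initially zero. Let $\phi_j=\max_v\mathbb E\|x_v-w^\star\|^2$ in epoch $j$.

**Sending a payload.** To convey a vector $q$ over link $\ell=(u,v)$ during $\tau$ rounds, node $u$ sends $x_u+\epsilon_nq$ whenever the link is active. The signs $\epsilon_n$ are as in Algorithm 1, and $q$ is fixed before these rounds begin. Links with nothing to convey use $q=0$.

Let $a_n$ indicate activity, let $\tilde m_n$ be the received vector, and put $d=x_u-x_v$. The receiver computes
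$$\hat q=\frac1{p_\ell\tau}\sum_na_n\epsilon_n(\tilde m_n-x_v),\qquad \hat d=\frac1{p_\ell\tau}\sum_na_n(\tilde m_n-x_v).$$
We have
$$\hat q-q=\frac1{p_\ell\tau}\sum_na_n\epsilon_n\xi_n+\frac1{p_\ell\tau}\sum_n\big(a_n\epsilon_nd+(a_n-p_\ell)q\big).\tag{15}$$
Given the data and the past, both terms have mean zero. The first has covariance $\sigma_\ell^2I/(p_\ell\tau)$. The second has mean square at most $(\|d\|^2+\|q\|^2)/(p_\ell\tau)$. The error $\hat d-d$ splits into two terms with the same properties.

**Flooding.** A fixed finite list of numbers, each known to some node, can be delivered to all nodes by a fixed number of such transfers. Each sender multiplies by a gain $\gamma\le1$, and each receiver divides by $\gamma$ and forwards its estimate. Suppose that the numbers have mean square $O(1+\phi_j)$. By (15) and induction on the number of hops, if $\gamma^2\tau\ge1$, all copies are conditionally unbiased and have MSE
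$$O\big((1+\phi_j)/(\gamma^2\tau)\big).\tag{16}$$

**Epoch $j$.** The epoch has three phases.

1. Flood $y$ with $\tau=j^{10}$ and $\gamma^2=j^{-7}$. The tail of each edge $e$ applies $Z_e$ to its copy and obtains $\hat z_e$. By (16), $|\hat z_e-z_e|_2^2=O((1+\phi_j)j^{-3})$.

2. For $\tau=j^{11}$ rounds, send the payloads $\gamma_jA_e\hat z_e$ along all edges simultaneously, where $\gamma_j^2=\sqrt{6M}\,j^{-6}$. The head of $e$ computes $\check z_e=A_e^+\hat q/\gamma_j$, which is conditionally unbiased for $\hat z_e$ by (14). It also computes the estimate $\hat d_e$ of $d_e=x_{\mathrm{tail}}-x_{\mathrm{head}}$.

3. Each node computes its imbalance
$$\iota_v=g_v(x_v)-\sum_{e\text{ out of }v}\hat z_e+\sum_{e\text{ into }v}\check z_e .$$
Because $(\operatorname{div}z)_v=r_v$, its mean square is $O(\phi_j+j^{-3})$. The same bound holds for $\hat d_e$. Flood all the $\iota_v$ and $\hat d_e$ with $\tau=j^{10}$ and $\gamma^2=j^{-4}$. By (16), the copies have MSE $O((1+\phi_j)j^{-6})$.

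By connectedness, each node $o$ has fixed matrices $\Gamma_{o,e}$ such that $\sum_vG_v(x_v-x_o)=\sum_e\Gamma_{o,e}d_e$. Using its copies from phase 3, it forms
$$\hat w_o^{(j)}=x_o+\sum_v\iota_v+\sum_e\Gamma_{o,e}\hat d_e .$$
Its model for the next epoch is $\sum_{i\le j}i^5\hat w_o^{(i)}\big/\sum_{i\le j}i^5$. All these operations are linear and do not use $\omega$.

**Error of the models.** Summing the imbalances gives
$$\sum_v\iota_v=w^\star-\sum_vG_vx_v+\sum_e(\check z_e-\hat z_e).$$
Consequently,
$$\hat w_o^{(j)}-w^\star=\sum_e(\check z_e-\hat z_e)+\sum_e\Gamma_{o,e}(\hat d_e-d_e)+(\text{copying errors of phase 3}).\tag{17}$$
This error has mean zero given the data and earlier epochs. By (14) and (15), the link-noise part of the first sum has mean square exactly
$$\sum_e\frac{\sigma_e^2\|A_e^+\|_F^2}{p_e\gamma_j^2j^{11}}=\frac{\Lambda}{\sqrt{6M}}\,j^{-5}.$$
Everything else in (17) has mean square $O(\phi_jj^{-5}+j^{-6})$.

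The errors (17) of different epochs are orthogonal. Hence $\phi_{j+1}\le cj^{-6}(1+\max_{i\le j}\phi_i)$ for a constant $c$. This first shows that $\phi_j$ is bounded, and then that $\phi_j=O(j^{-6})$. The mean square of (17) is therefore $(\Lambda/\sqrt{6M}+o(1))j^{-5}$. Since $\sum_{i\le j}i^5\sim j^6/6$, we obtain
$$\phi_j=\big(\Lambda\sqrt{6/M}+o(1)\big)j^{-6}.$$

**Error of the messages.** Let round $n$ lie in epoch $j$, and let $q_\ell$ be the payload on link $\ell$. The current sign and active set are independent of the models and payloads, and $\sum_\ell p_\ell=M$. Thus
$$\mathcal E_n\le\phi_j+\frac1M\sum_\ell p_\ell|q_\ell|_2^2 .$$
In phases 1 and 3, the second term is $O(j^{-7})$. In phase 2, by (14), it equals
$$\gamma_j^2(\Lambda+o(1))/M=\big(\Lambda\sqrt{6/M}+o(1)\big)j^{-6}.$$
Epoch $j$ lasts $j^{11}+O(j^{10})$ rounds, so $j^6\sim\sqrt{12n}$. It follows that
$$\limsup_{n\to\infty}\sqrt n\,\mathcal E_n\le\frac{2\Lambda\sqrt{6/M}}{\sqrt{12}}=\Lambda\sqrt{2/M}.$$
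This completes the proof of Theorem 2. ∎

## Appendix C: Proof of Proposition 1

Number the rounds from $1$, and fix the schedule and a unit vector $t$. The iterates are affine in the downlink noise. To evaluate their linear part, set the initial values and the uplink noise to zero.

Let $m-\tau_{k,m}$ be the last round before $m$ in which client $k$ was selected, or zero if there is none. For $k\in\mathcal S_m$, consider the input
$$\zeta^\circ_{k,m}=\frac2\rho\,\tau_{k,m}H_kt+\mathbf 1_{\{m=1\}}\,t .$$
We claim that $w_{k,m+1}=mt$ for $k\in\mathcal S_m$, and hence that $w_{m+1}=mt$. If this holds before round $m$, then $s_m+\mathbf 1_{\{m=1\}}t=mt$ and $w_{k,m}=(m-\tau_{k,m})t$. The increment in (2) is then
$$\tau_{k,m}N_k(\rho I+2H_k)t=\tau_{k,m}t,$$
which proves the claim by induction.

Let $x$ be $w_{n+1}$ or $w_{k,n+1}$. This input changes $t^\top x$ by an amount $R$, where $R=n$ or $R=n+1-\tau_{k,n+1}$, respectively. Define
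$$J=\sum_{m\le n}\sum_{k\in\mathcal S_m}\|\zeta^\circ_{k,m}\|^2/\sigma_{\zeta_k}^2 .$$
By Cauchy–Schwarz, the variance of $t^\top x$ due to downlink noise, given the schedule, is at least $R^2/J$.

The variable $\tau_{k,m}$ is a truncated geometric variable independent of $a_{k,m}$. Hence $\mathbb E\tau_{k,m}\le1/\bar a$ and $\mathbb E[a_{k,m}\tau_{k,m}^2]\le(2-\bar a)/\bar a$. It follows that $\mathbb ER\ge n-1/\bar a$ and $\mathbb EJ\le n\,t^\top Qt+O(1)$. Moreover, $Q\succ0$ because $H\succ0$. Therefore
$$\mathbb E\big[(t^\top(x-w^\star))^2\big]\ge\mathbb E\Big[\frac{R^2}{J}\Big]\ge\frac{(\mathbb ER)^2}{\mathbb EJ}\ge\frac{(1-o(1))\,n}{t^\top Qt}.$$
Summing over an orthonormal eigenbasis of $Q$ completes the proof. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *Proc. AISTATS*, 2017.

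[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, 2011.

[3] I. D. Schizas, A. Ribeiro, and G. B. Giannakis, "Consensus in ad hoc WSNs with noisy links—Part I," *IEEE Trans. Signal Process.*, 2008.

[4] E. Lari, R. Arablouei, V. C. Gogineni, and S. Werner, "Noise-robust and resource-efficient ADMM-based federated learning," arXiv:2409.13451, 2024.

[5] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, 2007.

[6] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks: Link failures and channel noise," arXiv:0711.3915, 2007.

[7] A. Reisizadeh, A. Mokhtari, H. Hassani, and R. Pedarsani, "An exact quantized decentralized gradient descent algorithm," *IEEE Trans. Signal Process.*, 2019.

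[8] H. Reisizadeh, B. Touri, and S. Mohajer, "Distributed optimization over time-varying graphs with imperfect sharing of information," arXiv:2106.08469, 2021.

[9] N. Michelusi, "Decentralized gradient descent: Bottleneck regimes and budget complexity," arXiv:2607.12172, 2026.

[10] S. Pu, "A robust gradient tracking method for distributed optimization over directed networks," arXiv:2003.13980, 2020.

[11] S. Zhao and Y. Liu, "Efficient gradient tracking algorithms for distributed optimization problems with inexact communication," arXiv:2501.05737, 2025.

[12] P. Elias, "Networks of Gaussian channels with applications to feedback systems," *IEEE Trans. Inf. Theory*, 1967.

[13] S. Butman, "A general formulation of linear feedback communication systems with solutions," *IEEE Trans. Inf. Theory*, 1969.

[14] H. Nam, J. Jang, V. Tripathi, and D. J. Love, "KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels," arXiv:2609.32118, 2026.

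[15] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, 1992.

[16] A. Fettweis, "A general theorem for signal-flow networks, with applications," *Arch. Elektron. Übertragungstech.*, 1971.

[17] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies," *Oper. Res.*, 2014.

[18] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, 1954.

[19] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, 1966.
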